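# Multitask Peer Prediction With Arbitrarily Correlated Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A peer prediction mechanism is *informed omni-truthful* if no strategy profile earns more than truth-telling and ignoring one's signals earns strictly less, even when each report may depend on the signals of all tasks. Zhang and Schoenebeck obtained this guarantee for i.i.d. tasks and asked what can be done when tasks are correlated.

We answer this question for arbitrary correlation. First, we characterize the joint distributions of signal vectors that admit an informed omni-truthful mechanism, and give an explicit mechanism for each of them. Second, in the original i.i.d. model, our mechanism is *strongly* omni-truthful whenever any mechanism is, already with two tasks per agent. Finally, we consider a designer who knows nothing about the prior. With $C$ possible signals, $O((C+\log\frac1\delta)/\epsilon)$ tasks keep the gain from any joint deviation below $\epsilon$ with probability $1-\delta$, for *every realization* of the signals. This bound is tight for $C\ge4$. The earlier bound was $O(C^3\log\frac1\delta/\epsilon^2)$ and required i.i.d. tasks.

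## KEYWORDS

Peer prediction, correlated tasks, task-dependent strategies

## 1 INTRODUCTION

Multi-task peer prediction pays for answers that cannot be verified. Each agent answers a batch of questions and is rewarded according to how her answers relate to those of a peer. Most guarantees in this area assume that an agent treats each question separately. Zhang and Schoenebeck [17] removed that restriction. Their matching agreement (MA) mechanism makes truth-telling a best-paid profile even among *task-dependent* strategies, which map the whole vector of signals to a whole vector of reports.

Their theorem still assumes that the tasks are i.i.d. In practice, students copy from each other, photographs come from a single shoot, and a grader who misreads the rubric errs on the entire batch. Correlation also gives an agent a reason to use a task-dependent strategy, since her other signals now tell her something about the task at hand. We will see that such a strategy can almost double her payment under MA. This leads to the problem left open in [17]:

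*For which correlated tasks is informed omni-truthfulness possible, and how many tasks are needed when the correlation is unknown?*

MA belongs to the joint-disjoint (JD) task framework. The framework shuffles each agent's tasks independently, and then scores one report of Alice against two reports of Bob. We keep the shuffle. We replace the three-report score by one that asks whether the reports are more plausible in their true arrangement than in a permuted one.

### 1.1 Our Contributions

**Characterization.** For an arbitrary prior, an informed omni-truthful mechanism exists if and only if neither agent is *replaceable*, an explicit degeneracy condition. Our permutation agreement (PA) mechanism, with a small bonus in one boundary case, achieves it. For exchangeable signal vectors, the condition says only that some permutation of one agent's signals changes the prior. — section 3

**Strong omni-truthfulness.** For i.i.d. tasks with stochastically relevant signals, the only profiles that tie with truth-telling under PA are fixed relabelings of the signals. Stochastic relevance is necessary for this. For almost every correlated prior, no other profile ties at all. — section 4

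**Detail-free.** We give a mechanism with payments in $[0,1]$ whose guarantee holds for every realization of the signals. It uses $O((C+B+\log\frac1\delta)/\epsilon)$ tasks, even if the agents exchange $B$ bits or learn $B$ bits about the shuffle. We prove a lower bound that matches in all four parameters for $C\ge4$. — section 5

**Discussion:** The first two results strengthen Theorem 4.3 of [17] in its hypothesis and its conclusion, respectively. The third strengthens Theorem 5.3 of [17]. The saving in tasks does not come from scaling down payments, because it persists when the gain is measured relative to the truthful payment.

### 1.2 Related Works

Dasgupta and Ghosh [2] introduced multi-task peer prediction. Shnayder et al. [14], Kong and Schoenebeck [8], and Schoenebeck and Yu [13] extended it to richer signal spaces. Kong's determinant (DMI) mechanism [6] is exactly truthful and detail-free with $2C$ tasks. Aznag et al. [1] and Kong [7] study the limits of such exact mechanisms. These results assume i.i.d. tasks and task-independent strategies. Mandal et al. [10] allow tasks of different types.

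The closest work is that of Zhang and Schoenebeck [17]. More recently, Frongillo [3] proved that for i.i.d. tasks, truth-telling remains an equilibrium of DMI under task-dependent strategies. He also showed that its informed truthfulness fails when the agents see the tasks in a common order. Our detail-free guarantee is approximate where that of DMI is exact, and Proposition 5.1 shows that arbitrary correlation forces this.

We borrow several ideas. The shuffle, and the device of pairing each outcome with a swapped one, come from [17]. Paying by the success of a classifier follows the variational approach of [13]. Our particular score is Hyvärinen's ratio-matching loss [4], with permutations in place of bit flips, and our bonus is the scoring-rule payment of Miller et al. [11]. Our two necessity arguments for known priors extend single-task arguments; see [15, 16]. The detail-free score is a bounded relative of maximal correlation [12], and its analysis uses the idea behind offset Rademacher complexity [9].

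## 2 MODEL

Agent 1 (Alice) and agent 2 (Bob) receive task sets $N_1$ and $N_2$, each of size $n$. The set of common tasks is $N_c$, and $m=|N_c|$. Signals lie in $\Sigma=\{0,\dots,C-1\}$, where $C\ge2$. The signal vectors are $X\in\Sigma^{N_1}$ and $Y\in\Sigma^{N_2}$. The pair $Z=(X,Y)$ has an **arbitrary** distribution $P$, with marginals $P_1$ and $P_2$. We write $\gamma(x)$ for the histogram of a vector $x$.

A *strategy* is any random map $\theta:\Sigma^n\to\Sigma^n$, and the agents randomize independently. Truth-telling is denoted by $\tau$. A strategy is *uninformative* if its output distribution does not depend on its input. It is a *relabeling* if it applies one fixed permutation of $\Sigma$ to every coordinate.

Let $G_i$ be the group of permutations of $N_i$. The group $G=G_1\times G_2$ acts on pairs of vectors by permuting coordinates. As in [17], an agent observes only her signals, in a hidden and uniformly random order $\pi_i\in G_i$, and the two orders are independent. The designer restores the original order. Alice's report vector is thus $R_1=\pi_1^{-1}\theta_1(\pi_1X)$, and Bob's report vector $R_2$ is defined in the same way. Put $W=(R_1,R_2)$.

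Let $K_i$ be the conditional distribution of $R_i$ given agent $i$'s signals, and let $K(w\mid z)$ be the product of $K_1$ and $K_2$. Since $K_i(r\mid x)=\frac1{n!}\sum_\pi\Pr(\theta_i(\pi x)=\pi r)$, each $K_i$ is *equivariant*, meaning $K_i(\sigma r\mid\sigma x)=K_i(r\mid x)$. Hence
$$K(gw\mid gz)=K(w\mid z)\qquad\text{for all }g\in G.\tag{1}$$
Conversely, an equivariant strategy is its own $K_i$. If $K_i$ is a relabeling, the formula shows that $\theta_i$ is the same relabeling.

### 2.1 Mechanism Design Goals

A mechanism maps $W$ to possibly random payments. Let $U_i(\theta)$ be agent $i$'s expected payment under the profile $\theta=(\theta_1,\theta_2)$. Our mechanisms pay both agents equally, so for them we omit $i$.

**Definition 2.1.** A mechanism is *omni-truthful* if $(\tau,\tau)$ is an equilibrium. Suppose further that $U_i(\theta)\le U_i(\tau,\tau)$ for all $i$ and $\theta$. The mechanism is then

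- *informed omni-truthful* if the inequality is strict whenever some agent is uninformative;
- *strongly omni-truthful* if the inequality is strict unless both strategies are relabelings.

### 2.2 The JD-framework and the MA Mechanism

In the model of [17], $1\le m\le n-1$ and the tasks are i.i.d., with single-task distribution $J$ and marginals $M^{(1)},M^{(2)}$. A JD mechanism draws $j\in N_c$ and $d\in N_2\setminus N_c$ uniformly, and pays Alice $T(R_{1,j},R_{2,j},R_{2,d})$. MA takes $T$ to be the sign of
$$\Gamma_{a,b,c}=J_{a,b}M^{(2)}_c-J_{a,c}M^{(2)}_b.$$
It is informed omni-truthful when $J$ is not a product distribution [17, Theorem 4.3]. Its truthful expected payment is $V(J)=\frac12\sum_{a,b,c}|\Gamma_{a,b,c}|$.

## 3 THE PERMUTATION AGREEMENT MECHANISM

In this section and the next, the designer knows $P$. We first compute the exact loss from every deviation under PA. We then derive the characterization, and finally show that the JD-framework cannot achieve it.

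### 3.1 The Mechanism

Fix any distribution $\nu$ on $G$ with $\nu(g)=\nu(g^{-1})>0$ for all $g$. Define
$$q_g(w)=\frac{P(gw)}{P(w)+P(gw)},$$
with $q_g(w)=\frac12$ if the denominator is zero.

> **MECHANISM 1: The permutation agreement mechanism.**
> 1. Shuffle each agent's tasks independently and collect the reports $w$.
> 2. Draw $g\sim\nu$.
> 3. Pay each agent $1-q_g(w)^2$ if $P(w)>0$, and $0$ otherwise.

Intuitively, an observer is shown both $w$ and $gw$ and must guess which is the real arrangement. The agents receive her quadratic score. Only the ratio of two prior probabilities is needed.

Call a profile a *tie* if it earns as much as truth-telling under PA. For $P(z)>0$, let
$$\Lambda(z)=\big(P(gz)/P(z)\big)_{g\in G}.$$

**Lemma 3.1.** *For every prior and every profile $\theta$,*
$$U(\tau,\tau)-U(\theta)=\mathbb E\big[(q_g(W)-q_g(Z))^2\big]+\mathbb E\big[(1-q_g(W)^2)\,\mathbf 1\{P(W)=0\}\big].$$
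*Thus no profile earns more than truth-telling. A profile is a tie if and only if $P(W)>0$ and $\Lambda(W)=\Lambda(Z)$ almost surely.*

*Proof.* Put $D(g,z,w)=q_g(w)-q_g(z)$. Since $q_g(w)^2-q_g(z)^2=D^2+2q_g(z)D$, it suffices to show that the following sum vanishes:
$$\mathbb E[q_g(Z)D]=\sum_{g,z,w}\nu(g)\,K(w\mid z)\,\frac{P(z)P(gz)}{P(z)+P(gz)}\;D(g,z,w).$$
Here a term with zero denominator is zero. Apply the involution $(g,z,w)\mapsto(g^{-1},gz,gw)$. By (1) and the symmetry of $\nu$, the coefficient of $D$ is unchanged. Since $q_{g^{-1}}(gw)=1-q_g(w)$ for every $w$, the factor $D$ changes sign. The sum is therefore zero.

Both terms in the lemma are nonnegative. The second vanishes exactly when $P(W)>0$ almost surely, because $q_g=\frac12$ when $g$ is the identity. In that case $q_g(W)$ is a strictly increasing function of $P(gW)/P(W)$. As $\nu$ has full support, the first term then vanishes exactly when $\Lambda(W)=\Lambda(Z)$ almost surely. □

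### 3.2 The Priors That Admit Informed Omni-truthfulness

For $P_2(y)>0$, let $\lambda(y)=\big(P_2(\sigma y)/P_2(y)\big)_{\sigma\in G_2}$. This vector describes what Bob's signals alone reveal about the order of his tasks.

**Definition 3.2.** Agent 1 is *replaceable* under $P$ if all of the following hold:

- **(a)** $P(\sigma x,y)=P(x,y)$ for all $x$, $y$ and $\sigma\in G_1$;
- **(b)** the distribution of $X$ given $Y=y$ depends on $y$ only through $\gamma(y)$;
- **(c)** $X$ is independent of $\lambda(Y)$.

The definition for agent 2 is symmetric.

To handle priors at which only (c) fails, we add a bonus. Let $p_x$ be the distribution of $\lambda(Y)$ given $X=x$, viewed as a vector, and let $e_v$ be the point mass at $v$. If (a) and (b) hold, set
$$\beta_1(r,s)=1-\tfrac12\|p_r-e_{\lambda(s)}\|_2^2\quad\text{when }P(r,s)>0.$$
In all other cases set $\beta_1=0$. Define $\beta_2$ symmetrically. Both bonuses lie in $[0,1]$.

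**Theorem 3.3.** *A prior admits an informed omni-truthful mechanism if and only if neither agent is replaceable. In that case, PA with the additional payment $\eta(\beta_1+\beta_2)$ is informed omni-truthful for all sufficiently small $\eta>0$.*

We use two lemmas, which are proved in appendix A.

**Lemma 3.4.** *If agent 1 is uninformative in some tie, then (a) and (b) hold.*

**Lemma 3.5.** *If agent 1 is replaceable, then $P$ is a mixture of the report distributions of profiles in which she is uninformative.*

*Proof of Theorem 3.3.* Expected payments are linear in the distribution of the reports. If an agent is replaceable, Lemma 3.5 therefore gives, for any mechanism, a profile in which she is uninformative and earns at least her truthful payment.

Now suppose neither agent is replaceable, and consider a tie. If (a) and (b) hold, then $P(x,\sigma y)/P(x,y)=P_2(\sigma y)/P_2(y)$ on the support of $P$. Lemma 3.1 then gives $\lambda(R_2)=\lambda(Y)$ almost surely. Since $R_1$ and $Y$ are independent given $X$,
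$$\mathbb E[\beta_1(Z)]-\mathbb E[\beta_1(W)]=\tfrac12\,\mathbb E\|p_{R_1}-p_X\|_2^2.\tag{2}$$
If (a) or (b) fails, then $\beta_1=0$. So no tie increases the expectation of $\beta_1$, and the same holds for $\beta_2$.

Suppose agent 1 is uninformative in the tie. By Lemma 3.4, (a) and (b) hold, so (c) fails. Hence $p_X$ is not almost surely constant. It is independent of $p_{R_1}$, so (2) is strictly positive. Agent 2 is handled symmetrically.

There are finitely many deterministic profiles. Take $2\eta$ smaller than the PA loss of each one that is not a tie. With the bonus, every deterministic profile then earns at most the truthful payment, and strictly less if one of its maps is constant. Every strategy is a mixture of deterministic maps, and every uninformative strategy is a mixture of constant maps. The theorem follows. □

The condition simplifies when $P_1$ and $P_2$ are exchangeable. This is the case whenever the tasks are dealt at random from a pool, however the pool is correlated.

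**Corollary 3.6.** *Suppose $P_1$ and $P_2$ are exchangeable. If $P(gz)\ne P(z)$ for some $g$ and $z$, then PA without a bonus is informed omni-truthful. Otherwise, no mechanism is.*

*Proof.* Here $\lambda$ is constant, so (c) holds, and (b) says that $P(x,\sigma y)=P(x,y)$. Thus, for either agent, replaceability is equivalent to (a) and (b) together, and these are equivalent to $G$-invariance of $P$. If $P$ is not invariant, both bonuses are zero. □

For i.i.d. tasks, exchanging Bob's signals on $j$ and $d$ changes $P$ exactly when $\Gamma\ne0$. So the corollary covers every prior covered by MA.

### 3.3 Necessity of Going Beyond the JD-framework

**MA is not omni-truthful for correlated tasks.** Let the signals be binary, and let the tasks be i.i.d. given a hidden state. In both states, Bob's signal is $1$ with probability $\frac13$. With probability $\frac34$, Alice's signals always equal Bob's. Otherwise, they are always opposite.

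The single-task covariance is $\frac19>0$, so MA pays $\mathbf 1\{R_{1,j}=R_{2,j}\}-\mathbf 1\{R_{1,j}=R_{2,d}\}$. Truth-telling earns $\frac49$ in the first state and $-\frac49$ in the second, hence $\frac29$ overall. Suppose Alice flips all her signals whenever most of them are $1$. As $n$ grows she identifies the state, and her payment tends to $\frac49$.

**No three-report score suffices.** Now let the signals be fair bits, let the two states be equally likely, and take $2\le m\le n-1$. The triple $(X_j,Y_j,Y_d)$ is uniform on $\{0,1\}^3$. Every JD mechanism therefore pays the same for truth-telling as for independent coin flips.

However, take $x=0$ and let $y$ have a single $1$. This pair has positive probability if the $1$ lies outside $N_c$, and zero probability if it lies inside. By Corollary 3.6, PA is informed omni-truthful.

## 4 STRONG OMNI-TRUTHFULNESS

MA uses only the signs of $\Gamma$, so Alice can merge two signals with the same sign pattern at no cost. PA detects such losses of information.

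Consider i.i.d. tasks in which every signal has positive probability for both agents. Call $J$ *stochastically relevant* if no two of its rows are proportional and no two of its columns are proportional. In other words, different signals lead to different beliefs about the peer. The matrix $J$ may be singular and may have zero entries.

**Theorem 4.1.** *Let the tasks be i.i.d., with $1\le m\le n-1$. If $J$ is stochastically relevant, then PA is strongly omni-truthful and truth-telling is a strict equilibrium. Otherwise, no mechanism is strongly omni-truthful.*

The proof is in appendix B. The difficulty is that a strategy could encode a signal in the reports on other tasks. We first show that a tie acts bijectively on signal vectors, and then that the bijection acts on each coordinate separately.

For typical correlated priors, even relabelings lose.

**Proposition 4.2.** *Let $n\ge2$. For Lebesgue-almost every $P$, truth-telling is the unique best-paid profile of PA.*

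*Proof.* If $gz\ne z$ and $w\ne z$, then $P(gz)P(w)-P(gw)P(z)$ is a nonzero homogeneous polynomial in the entries of $P$. Almost every $P$ has full support and is not a root of any of these polynomials. By Lemma 3.1, a tie then reports $z$ truthfully whenever some $g$ moves $z$. Pairing any $x$ with a nonconstant $y$ shows that Alice is always truthful. The same holds for Bob. □

## 5 DETAIL-FREE MECHANISMS

We now ask for one mechanism that works for all priors, including point masses. Write $u(r,s)$ for Alice's expected payment given the reports. Some error is unavoidable.

**Proposition 5.1.** *If a mechanism is omni-truthful for every prior, then $u(r,s)$ does not depend on $r$.*

*Proof.* Fix $s$, let $x$ minimize $u(\cdot,s)$, and take the point mass at $(x,s)$. Reporting a uniformly random vector is profitable unless $u(\cdot,s)$ is constant. □

We also let the agents receive some help. A *$B$-bit assisted profile* consists of profiles $\theta^h$, for $h\in\{0,1\}^B$, and a hint $H\in\{0,1\}^B$. The hint may depend on all signals, both shuffles and the agents' coins. The agents play $\theta^H$. This covers a leak about the shuffle, as well as a conversation whose transcript has $B$ bits. The model of section 2 is the case $B=0$.

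**Definition 5.2.** A mechanism is *ex post $(\epsilon,\delta,B)$-omni-truthful* if, for every fixed signal pair $z$ and every $B$-bit assisted profile,
$$\Pr\big(u(W)>u(z)+\epsilon\big)\le\delta,$$
and the same holds for Bob's payment.

**The regularized agreement mechanism.** For $\varphi:\Sigma\to[-1,1]$, let $\varphi(r)=(\varphi(r_t))_{t\in N_c}$. Let $\operatorname{Cov}$ and $\operatorname{Var}$ be the empirical covariance and variance over the common tasks, normalized by $m$.

> **MECHANISM 2: The regularized agreement (RA) mechanism.**
> 1. Shuffle each agent's tasks independently and collect the reports $(r,s)$.
> 2. With the convention $0/0=0$, pay each agent
> $$F(r,s)=\sup_{\varphi,\psi:\Sigma\to[-1,1]}\ \frac{2\operatorname{Cov}(\varphi(r),\psi(s))^2}{\operatorname{Var}\varphi(r)+\operatorname{Var}\psi(s)}.$$

By Cauchy–Schwarz, $0\le F\le1$. The payment is zero exactly when the empirical distribution of the report pairs is a product. It is one when the reports on $N_c$ agree and split evenly between two signals.

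**Theorem 5.3.** *Let $\epsilon>0$ and $0<\delta\le1$. If*
$$m\ \ge\ \frac{12\,\big(3C+B+\log_2\frac1\delta\big)}{\epsilon},$$
*then RA is ex post $(\epsilon,\delta,B)$-omni-truthful. Moreover, if $m\ge36C/\epsilon$, then for every prior and every profile $\theta$:*

1. *$U(\theta)\le U(\tau,\tau)+\epsilon$;*
2. *$U(\theta_1,\theta_2)\le U(\tau,\theta_2)+\epsilon$, and symmetrically for Bob;*
3. *$U(\theta)\le\epsilon$ if some agent is uninformative.*

Thus RA is $(\epsilon,0)$-informed omni-truthful in the sense of [17] whenever $\epsilon$ is below the truthful payment. The proof in [17] also takes $\epsilon$ small for the strict inequality.

The intuition is that randomizing within a signal class creates some chance agreement, which is linear in the added noise. The denominator charges for that noise quadratically. The next lemma, proved in appendix C, shows that the net gain is of order $C/m$.

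**Lemma 5.4.** *Fix Alice's signals $x$ and Bob's reports $s$. For every strategy of Alice,*
$$\mathbb E\exp\Big(\frac m{16}\big(F(R_1,s)-F(x,s)\big)\Big)\le2^{3C/2}.$$
*The same holds with the agents exchanged.*

*Proof of Theorem 5.3.* Fix $z=(x,y)$ and an unassisted profile. Then $R_1$ and $R_2$ are independent, and
$$F(W)-F(z)=\big[F(R_1,R_2)-F(x,R_2)\big]+\big[F(x,R_2)-F(x,y)\big].$$
Apply Lemma 5.4 to the first bracket conditionally on $R_2$, and then to the second. This gives $\mathbb E\,e^{m(F(W)-F(z))/16}\le2^{3C}$.

For an assisted profile, let $W^h$ be the reports that $\theta^h$ would produce from the same shuffles and coins. Since $W$ is one of the $W^h$,
$$\mathbb E\,e^{m(F(W)-F(z))/16}\le\sum_h\mathbb E\,e^{m(F(W^h)-F(z))/16}\le2^{3C+B}.$$
Markov's inequality and $16\ln2<12$ give the first claim. Jensen's inequality with $B=0$ gives item 1 for each $z$, and hence for each prior. Item 2 follows in the same way from the first bracket alone.

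For item 3, the reports of an uninformative Alice have the same distribution as they would if her signal vector were a constant vector $c$. Apply item 1 at $(c,y)$, where $F(c,y)=0$. Bob is symmetric. □

**Comparison with MA.** An additive guarantee should be read against the truthful payment.

**Proposition 5.5.** *For i.i.d. tasks and $m\ge2$, truth-telling earns at least $V(J)^2/(12C)$ under RA.*

*Proof.* Let $\Delta_{a,b}=J_{a,b}-M^{(1)}_aM^{(2)}_b$. Then $\Gamma_{a,b,c}=\Delta_{a,b}M^{(2)}_c-\Delta_{a,c}M^{(2)}_b$, so $V(J)\le\sum_{a,b}|\Delta_{a,b}|$. For independent random signs $\psi(b)$, Khintchine's inequality gives
$$\mathbb E\Big|\sum_b\Delta_{a,b}\psi(b)\Big|\ge\frac{\|\Delta_{a,\cdot}\|_2}{\sqrt3}\ge\frac{\|\Delta_{a,\cdot}\|_1}{\sqrt{3C}}.$$
Hence some sign functions $\varphi,\psi$ satisfy $\varphi^\top\Delta\psi\ge V(J)/\sqrt{3C}$. Their empirical covariance has mean $(1-\frac1m)\varphi^\top\Delta\psi$, and $F$ is at least its square. Jensen's inequality completes the proof. □

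So $O(C^2/(\alpha V(J)^2))$ tasks keep the expected gain below a fraction $\alpha$ of the truthful payment. Theorem 5.3 of [17] gives $O(C^3\log\frac1\delta/(\alpha^2V(J)^2))$ for this goal.

**A matching lower bound.** We assume only that some binary report is paid noticeably more than some constant report.

**Theorem 5.6.** *Let $C\ge4$ and $0<\delta<1$. Suppose a mechanism is ex post $(\epsilon,\delta,B)$-omni-truthful. Suppose also that $u(x,y)-u(c,y)\ge\kappa$ for some $x\in\{0,1\}^{N_1}$, some constant vector $c$ and some $y$. If $0<\epsilon\le\kappa/6$, then*
$$n\ \ge\ \frac{\kappa\,\big(C+B+\log_2\frac1\delta\big)}{10\,\epsilon}.$$

See appendix D for the proof. RA has $\kappa=1$ for even $m$, and it can be run with $n=m$ or $n=m+1$. Its number of tasks is therefore optimal up to an absolute constant.

## 6 CONCLUSION AND FUTURE WORK

Informed omni-truthfulness does not require independent tasks, because the hidden shuffle supplies the symmetry it needs. We have obtained

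- a characterization of the priors that admit an informed omni-truthful mechanism;
- strong omni-truthfulness for every i.i.d. prior that allows it;
- the optimal number of tasks, for $C\ge4$, when nothing is assumed about the signals.

Several questions remain. Which correlated priors admit strong omni-truthfulness? What is the optimal ex post rate for two or three signals? Finally, evaluating RA requires an optimization over $2C$ real variables, and we have not studied its running time for large $C$.

## A PROOFS OF LEMMAS 3.4 AND 3.5

*Proof of Lemma 3.4.* Alice's report has a fixed distribution $\mu$, which is $G_1$-invariant by equivariance. By Lemma 3.1, whenever $P(x,y)$, $\mu(r)$ and $K_2(s\mid y)$ are all positive,
$$P(r,s)>0\quad\text{and}\quad\Lambda(r,s)=\Lambda(x,y).\tag{3}$$

For (a), fix such $x,y,r,s$ and let $\sigma\in G_1$. Applying (3) to each $\sigma^kr$ gives
$$\frac{P(\sigma^{k+1}r,s)}{P(\sigma^kr,s)}=\frac{P(\sigma x,y)}{P(x,y)}.$$
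The product of the left sides over one period of $\sigma$ is $1$. Hence $P(\sigma x,y)=P(x,y)$ whenever $P(x,y)>0$. Applying this to $\sigma^{-1}$ covers the case $P(x,y)=0$.

For (b), suppose $P_2(y)$ and $P_2(\sigma y)$ are positive, where $\sigma\in G_2$. Fix $r,s$ with $\mu(r)>0$ and $K_2(s\mid y)>0$. By equivariance, $K_2(\sigma s\mid\sigma y)>0$. So (3) shows that both $P(r,s)$ and $P(r,\sigma s)$ are positive. It also gives
$$P(x,\sigma y)=\frac{P(r,\sigma s)}{P(r,s)}\,P(x,y)\qquad\text{whenever }P(x,y)>0.$$
Thus the support of $P(\cdot,y)$ is contained in that of $P(\cdot,\sigma y)$. Exchanging $y$ and $\sigma y$ gives the reverse inclusion. The two functions are therefore proportional, which is (b). □

*Proof of Lemma 3.5.* For each histogram $a$ of positive probability, let $\mu_a$ be the uniform distribution on vectors with histogram $a$. Let $Q_a$ be the distribution of $Y$ given $\gamma(X)=a$. By (a),
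$$P=\sum_a\Pr(\gamma(X)=a)\;\mu_a\otimes Q_a.$$
Alice can report from $\mu_a$ without looking at her signals. It remains to find an equivariant strategy for Bob that turns $P_2$ into $Q_a$.

Write $y\sim y'$ if the vectors $(P_2(\sigma y))_\sigma$ and $(P_2(\sigma y'))_\sigma$ are positive multiples of each other. The group $G_2$ permutes the equivalence classes. Each class lies inside or outside the support of $P_2$, and those inside are the level sets of $\lambda$.

Put $\bar Q_a(y)=\sum_\sigma Q_a(\sigma y)$. On input $y$, Bob draws his report from the class of $y$ with probability proportional to $\bar Q_a$. If that class has zero weight, he reports $y$. This strategy is equivariant because $\bar Q_a$ is invariant.

By (b) and Bayes' rule, $Q_a(y)=P_2(y)\,\omega(\gamma(y))$ for some function $\omega$. On the support of $P_2$, it follows that
$$\bar Q_a(y)=Q_a(y)\sum_\sigma\lambda(y)_\sigma.$$
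The last factor is positive and constant on each class $E$ in the support. By (c), $Q_a(E)=P_2(E)>0$. So Bob's signal lies in $E$ with probability $Q_a(E)$, and his report then has distribution $Q_a(\cdot\mid E)$. His report therefore has distribution $Q_a$. □

## B PROOF OF THEOREM 4.1

*Proof.* Suppose two rows of $J$ are proportional. Whenever Alice sees one of these two signals, let her redraw between them in proportion to their marginal probabilities. This is not a relabeling, yet the reports still have distribution $P$. So no mechanism is strongly omni-truthful. Columns are symmetric.

Now let $J$ be stochastically relevant, and put $A(a,b)=J_{a,b}/(M^{(1)}_aM^{(2)}_b)$. Every row and column of $A$ is nonzero, and no two rows or two columns are proportional.

Number each agent's tasks $1,\dots,n$, with the common tasks first. A *matching* $\mu$ is a set of $m$ pairs $(s,t)$ with distinct first entries and distinct second entries. It is *diagonal* if $s=t$ in every pair. Its weight is
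$$A_\mu(x,y)=\prod_{(s,t)\in\mu}A(x_s,y_t).$$
Up to a positive factor that does not depend on $g$, the number $P(gz)$ is the weight at $z$ of the matching that $g$ moves onto the common tasks. Every matching arises in this way. Call $z$ *feasible* if some matching has positive weight.

Fix a tie, and choose any maps $f_1,f_2$ with $K_1(f_1x\mid x)>0$ and $K_2(f_2y\mid y)>0$ for all $x,y$. A feasible pair can be permuted into the support of $P$. So Lemma 3.1 and (1) give:

> $(*)$ For every feasible $(x,y)$, the vector $(A_\mu(f_1x,f_2y))_\mu$ is a positive multiple of $(A_\mu(x,y))_\mu$.

Property $(*)$ is preserved under composition. By finiteness, there is $k\ge1$ such that $e_1=f_1^k$ and $e_2=f_2^k$ are both idempotent. The pair $(e_1,e_2)$ satisfies $(*)$.

**Step 1. If $e_1x=x$, $A_\mu(x,y)>0$ and $(s,t)\in\mu$, then $(e_2y)_t=y_t$.** Let $y'=e_2y$. By $(*)$, $A_\mu(x,y')>0$. Since $m<n$, some position $s'$ of Alice is unmatched. Let $x^a$ be $x$ with coordinate $s'$ set to $a$, and obtain $\mu'$ from $\mu$ by replacing $(s,t)$ with $(s',t)$.

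Both $(x^a,y)$ and $(x^a,y')$ give $\mu$ positive weight, and they have the same image under $(e_1,e_2)$. They therefore have the same ratio $A_{\mu'}/A_\mu$:
$$\frac{A(a,y_t)}{A(x_s,y_t)}=\frac{A(a,y'_t)}{A(x_s,y'_t)}\qquad\text{for all }a.$$
Columns $y_t$ and $y_t'$ are proportional, so $y_t=y'_t$. The same argument applies with the agents exchanged.

**Step 2. Both $e_1$ and $e_2$ are the identity.** Let $x$ be a fixed point of $e_1$; one exists by idempotence. Choose $y$ with $A(x_t,y_t)>0$ for all $t$. Step 1, applied to diagonal matchings, gives $e_2y=y$.

Fix a position $p$, and now let $x^a$ and $y^b$ be $x$ and $y$ with coordinate $p$ set to $a$ and $b$. Every $t\ne p$ lies in a diagonal matching that avoids $p$. Apply Step 1 to $(x,y^b)$, and its symmetric version to $(x^a,y)$. We get $e_1x^a=x^{a^*}$ and $e_2y^b=y^{b^\dagger}$ for some maps $a\mapsto a^*$ and $b\mapsto b^\dagger$. Idempotence gives $a^{**}=a^*$.

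Apply $(*)$ for $(e_1,e_2)$ at $(x^a,y^b)$. A diagonal matching that avoids $p$ shows that this pair is feasible and that the multiple is $1$. A diagonal matching that contains $p$ then gives $A(a,b)=A(a^*,b^\dagger)$ for all $a,b$. Consequently,
$$A(a^*,b)=A(a^{**},b^\dagger)=A(a^*,b^\dagger)=A(a,b),$$
and so $a^*=a$. The fixed points of $e_1$ are thus closed under changing one coordinate, and $e_1$ is the identity. The same holds for $e_2$.

It follows that $f_1,f_2$ are bijections and that their inverses, being a common power of them, satisfy $(*)$. This holds for every choice of $f_1,f_2$. Two bijections of a finite set cannot differ at exactly one input. Hence each $K_i$ is deterministic, and $f_i$ is equivariant.

**Step 3. Each $f_i$ is a relabeling.** Let $x,\tilde x$ differ only at position $s'$, and let $s\ne s'$. Put $r=f_1x$ and $\tilde r=f_1\tilde x$. Take a diagonal matching $\mu$ that contains $s$ and avoids $s'$. Obtain $\mu'$ by replacing $(s,s)$ with $(s,s')$.

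Choose $v$ with $A(r_t,v_t)>0$ for all $t$. Let $v^b$ be $v$ with coordinate $s'$ set to $b$, and let $y=f_2^{-1}v^b$. Since $A_\mu(r,v^b)>0$, property $(*)$ for the inverses gives $A_\mu(x,y)>0$. Neither matching uses Alice's position $s'$, so each has the same weight at $(x,y)$ as at $(\tilde x,y)$. Applying $(*)$ to both pairs gives
$$\frac{A(r_s,b)}{A(r_s,v_s)}=\frac{A(\tilde r_s,b)}{A(\tilde r_s,v_s)}\qquad\text{for all }b,$$
with positive denominators. Hence $r_s=\tilde r_s$.

So $(f_1x)_s$ depends only on $x_s$. By equivariance, it equals $\rho(x_s)$ for a single map $\rho$, and $\rho$ is a permutation because $f_1$ is a bijection. The same holds for Bob. Together with Lemma 3.1, this proves strong omni-truthfulness.

Finally, suppose Bob is truthful in the tie. For any $a$, take $x$ with $x_s=a$ and take $y$ with $A_\mu(x,y)>0$. Vary $y_{s'}$ and compare $A_{\mu'}/A_\mu$ at $(x,y)$ and at $(f_1x,y)$. Rows $a$ and $\rho(a)$ must be proportional, so $\rho(a)=a$. By symmetry, truth-telling is a strict equilibrium. □

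## C PROOF OF LEMMA 5.4

*Proof.* Work in $\mathbb R^{N_c}$ with the Euclidean inner product. Define
$$\Phi(\zeta,u,v)=2\zeta\operatorname{Cov}(u,v)-\tfrac12\zeta^2(\operatorname{Var}u+\operatorname{Var}v).$$
Optimizing over $\zeta\in\mathbb R$ shows that $F(r,s)=\sup_{\zeta,\varphi,\psi}\Phi(\zeta,\varphi(r),\psi(s))$.

**A deterministic bound.** Partition $N_c$ into blocks according to the value of $x_t$. Let $\Pi$ be the orthogonal projection that averages within blocks. For a report vector $r$, let
$$L_r=\{(I-\Pi)\varphi(r):\varphi\in\mathbb R^\Sigma\}.$$
This subspace has dimension at most $C$. Let $\Pi_r$ be the orthogonal projection onto it.

Take $u=\varphi(r)$ and $v=\psi(s)$, where $\varphi,\psi$ have values in $[-1,1]$, and write $u=\Pi u+u'$. The vector $\Pi u$ equals $\bar\varphi(x)$ for some $\bar\varphi:\Sigma\to[-1,1]$. The vector $u'\in L_r$ has mean zero and is orthogonal to $\Pi u$. Therefore
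$$\Phi(\zeta,u,v)=\Phi(\zeta,\Pi u,v)+\frac{2\zeta\langle u',\Pi_rv\rangle-\frac12\zeta^2\|u'\|^2}{m}\le F(x,s)+\frac2m\|\Pi_rv\|^2.$$
The last term is convex in $\psi$, so it is maximized by a sign function. Hence
$$F(r,s)-F(x,s)\le\frac2m\max_{\psi\in\{-1,1\}^\Sigma}\|\Pi_r\psi(s)\|^2.\tag{4}$$

**Randomness from the shuffle.** Let $\sigma$ permute each block independently and uniformly, fixing the tasks outside $N_c$, and let it be independent of $R_1$. Since $\sigma x=x$, equivariance implies that $\sigma R_1$ has the same distribution as $R_1$. It suffices to prove the lemma with $R_1$ replaced by $\sigma r$, for a fixed $r$.

Fix a sign function $\psi$, and put $v=\psi(s)$ and $\xi=\sigma^{-1}v-\Pi v$. Since $L_{\sigma r}=\sigma L_r$ and $\Pi v$ is orthogonal to $L_r$, we have $\|\Pi_{\sigma r}v\|=\|\Pi_r\xi\|$.

We use three facts from [5]:

- A uniformly random permutation of a fixed real vector is negatively associated.
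- A union of independent negatively associated families is negatively associated.
- For negatively associated $\xi_t$ and nonnegative functions $f_t$ that are all nondecreasing or all nonincreasing, $\mathbb E\prod_tf_t(\xi_t)\le\prod_t\mathbb Ef_t(\xi_t)$.

By the first two facts, $\xi$ is negatively associated. Each $\xi_t$ has mean zero and lies in an interval of length $2$, so Hoeffding's lemma gives $\mathbb Ee^{c\xi_t}\le e^{c^2/2}$. Split any vector $a$ into its positive and negative parts, $a=a^+-a^-$. Cauchy–Schwarz and the third fact give
$$\mathbb Ee^{\langle a,\xi\rangle}\le\Big(\mathbb Ee^{2\langle a^+,\xi\rangle}\;\mathbb Ee^{-2\langle a^-,\xi\rangle}\Big)^{1/2}\le e^{\|a\|^2}.$$
Let $\chi$ be an independent standard Gaussian vector in $L_r$. Then
$$\mathbb E\,e^{\|\Pi_r\xi\|^2/8}=\mathbb E\,e^{\langle\chi,\xi\rangle/2}\le\mathbb E\,e^{\|\chi\|^2/4}=2^{(\dim L_r)/2}\le2^{C/2}.$$
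Multiply (4), with $\sigma r$ in place of $r$, by $m/16$ and exponentiate. Bounding the maximum by the sum over the $2^C$ sign functions gives $2^{3C/2}$. □

## D PROOF OF THEOREM 5.6

*Proof.* We build a short sequence of vectors from $c$ to $x$ along which $u(\cdot,y)$ rises by at most $\epsilon$ per step. Put
$$\ell=\lceil\log_2\tfrac1\delta\rceil-1,\qquad k=C-3+B+\ell.$$
Then $\ell\ge0$ and $2^{-\ell}>\delta$.

Call $v\in\Sigma^{N_1}$ a *state* if every task $t$ is of one of three kinds:

- *finished*, meaning $v_t=x_t$;
- *open*, meaning $v_t=2$;
- *marked*, meaning $v_t\ge3$ and no other task has this value.

Given a state $v$, apply the ex post guarantee to the signals $(v,y)$. Bob is truthful. Alice uses the following strategy, which is chosen with knowledge of $v$ and $x$.

She keeps the values $0$ and $1$. Each mark identifies a unique task $t$, and she replaces it by $x_t$. She then goes through the open tasks in the order displayed to her, stopping if she runs out:

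1. The first $C-3$ receive distinct marks.
2. The next $B$ receive their values in $x$, which the hint supplies.
3. The next $\ell$ receive independent fair bits.

All other open tasks keep the value $2$.

With probability at least $2^{-\ell}>\delta$, all the fair bits agree with $x$. The gain exceeds $\epsilon$ with probability at most $\delta$. So some outcome is a state $v'$ with $u(v',y)\le u(v,y)+\epsilon$. This state has $k$ fewer open tasks than $v$, or none at all.

One deterministic deviation takes $c$ to the state in which every task is open. Its gain is at most $\epsilon$ because $\delta<1$. After $\lceil n/k\rceil$ further steps no task is open, and one more step removes the marks and reaches $x$. Therefore
$$\kappa\le u(x,y)-u(c,y)\le\Big(\frac nk+3\Big)\epsilon.$$
Since $\epsilon\le\kappa/6$, we obtain $n\ge k\kappa/(2\epsilon)$. Finally, $C-3\ge(C+1)/5$ for $C\ge4$, and $\ell+1\ge\log_2\frac1\delta$. Hence $k\ge(C+B+\log_2\frac1\delta)/5$, which proves the bound. □
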